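\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dchi}{d_{\chi^2}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{Near-Optimal Testing of Bayes Nets of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to factors polynomial in $n$, how many samples are needed to test whether a distribution on $\{0,1\}^n$ is a Bayes net of in-degree at most $d$. The answer was known for $d$ up to about $n/2$. We give it for every $d$, with the full dependence on the distance parameter $\eps$, in both total variation and Hellinger distance. For constant $\eps$ it passes from $2^{n/2}$ to $2^d$ at $d=n/2$, and from $2^d$ to $2^{(2n+4d)/7}$ at $d=2n/3$. For $d\le n/12$ we also remove the polynomial factors and obtain $\Theta(2^{n/2}/\eps^2)$. The hard instances come from a moment-matching argument for Markov chains, which also gives a new lower bound for conditional independence testing.
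\end{abstract}

\section{Introduction}

A Bayesian network, or Bayes net, describes a joint distribution through local conditional laws. Let $G$ be a directed acyclic graph (DAG) on $[n]$ with parent sets $\Pi_1,\dots,\Pi_n$. A distribution $P$ on $\{0,1\}^n$ is \emph{Markov with respect to $G$} if $P(x)=\prod_i P(x_i\mid x_{\Pi_i})$. It is a \emph{degree-$d$ Bayes net} if this holds for some $G$ with all $|\Pi_i|\le d$. Such a distribution has at most $n2^d$ parameters, so $d$ governs the cost of storing and learning it.

In \emph{degree testing} we receive samples from an arbitrary $P$. With probability at least $2/3$, we must accept if $P$ is a degree-$d$ Bayes net, and reject if $P$ is at distance at least $\eps$ from every such net. Every distribution has degree $n-1$, so the problem is of interest for $0\le d\le n-2$. Arora, Bhattacharyya, Canonne and Yang~\cite{ABCY23} gave a tester, for Hellinger and total variation (TV) distance, that uses
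\begin{equation}\label{eq:old}
O\!\left(dn\log n\cdot\frac{2^{n/2}+2^dn^2d\log n}{\eps^2}\right)
\end{equation}
samples. Their main theorem is that the sample complexity is $\tilde\Theta(2^{n/2}/\eps^2)$ when $d<n/2-\Omega(\log n)$. For larger degrees there is a gap of about $2^{d-n/2}$ between their upper and lower bounds. We close it.

\begin{theorem}[Main Theorem, informal; see Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:main}
Let $0\le d\le n-2$ and $0<\eps\le\eps_0$, where $\eps_0$ is an absolute constant. Put $N=2^n$ and $D=2^d$. Up to factors polynomial in $n$, the sample complexity of degree testing is
\begin{equation}\label{eq:main}
\frac{\sqrt N}{\eps^2}+\Phi(\tau),\qquad\text{where}\quad
\Phi(\tau)=\min\left\{\frac D\tau,\ \frac{N^{1/4}D^{5/8}}{\tau},\ \frac{N^{2/7}D^{4/7}}{\tau^{8/7}}\right\}.
\end{equation}
Here $\tau=\eps$ for TV distance and $\tau=\eps^2$ for Hellinger distance.
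\end{theorem}

For constant $\eps$, the bound has three regimes:
\[
\begin{array}{c|c|c}
d\le n/2 & n/2\le d\le 2n/3 & 2n/3\le d\le n-2\\ \hline
\rule{0pt}{2.6ex}2^{n/2} & 2^{d} & 2^{(2n+4d)/7}
\end{array}
\]
In the middle regime, testing the model is as hard as learning it. In the last regime, testing is easier than learning.

We prove two further results. (1)~For $d\le n/12$, the sample complexity is $\Theta(2^{n/2}/\eps^2)$, with no hidden dependence on $n$ (Theorem~\ref{thm:exact}). This removes the factor $dn\log n$ from \eqref{eq:old} in that range. Elsewhere we have not optimized the polynomial factors, and for $n/12<d\le n/2$ those in \eqref{eq:old} are smaller than ours.

(2)~Our hard instances also apply to conditional independence testing (Corollary~\ref{cor:ci}). When the conditioning alphabet is large, they give the dependence on the other two alphabets that is missing from the lower bound in~\cite{SST25}.

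\section{Related work}

Testing problems for Bayes nets were introduced in~\cite{CDKS17,DP17}. Bhattacharyya, Canonne and Yang~\cite{BCY22} studied independence testing under a promise of bounded degree, and proved the $\Omega(2^{n/2}/\eps^2)$ lower bound used in~\cite{ABCY23}. The latter paper is the closest to this one. It follows the testing-by-learning method of~\cite{ADK15,DKW18}, after discarding rare configurations of a node and its parents. We borrow its idea of separating those configurations from the rest.

Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS18} gave a conditional independence tester for all alphabet sizes. They proved it optimal when the two tested variables are binary, and, for constant $\eps$, when all three alphabets have equal size. Seyfried, Sen and Tomamichel~\cite{SST25} treated Hellinger distance and conditional mutual information, and conjectured that their upper bounds are tight. Running the tester of~\cite[Theorem 1.3]{CDKS18} at each node of each DAG tests degree in TV distance with
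\begin{equation}\label{eq:ci}
\tilde O\!\left(\frac{\sqrt N}{\eps^2}+\frac{N^{2/3}}{\eps^{4/3}}+\frac{N^{1/2}D^{1/4}}{\eps}
+\min\left\{\frac{N^{1/4}D^{5/8}}{\eps},\frac{N^{2/7}D^{4/7}}{\eps^{8/7}}\right\}\right)
\end{equation}
samples. Thus, for constant $\eps$, the upper half of Theorem~\ref{thm:main} can be assembled from \eqref{eq:old} and \eqref{eq:ci}, and the new part is the lower bound. For small $\eps$ our upper bound can be exponentially smaller than both. At $d=0.6n$ and $\eps=2^{-0.1n}$, for example, both give $\tilde O(2^{0.8n})$, and the correct answer is $\tilde\Theta(2^{0.7n})$.

Several of our ingredients have precedents. The tester uses a collision statistic in the style of~\cite{CDVV14}, groups elements by weight as in~\cite{DK16}, and pairs samples that share a conditioning value as in~\cite{SST25}. The lower bound uses Paninski's random perturbation~\cite{Pan08}. It follows the plan of~\cite{CDKS18}, in which light blocks agree in three moments and heavy blocks supply noise. Obtaining matched moments by duality is also standard; see, e.g.,~\cite{WY16}. What we add is a way to carry out this plan on exponentially large blocks while every yes-instance remains a sparse Bayes net.

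\section{Overview}

Consider first the upper bound for a fixed DAG, with $m$ samples. If $P$ is far from Markov, then some bit $X_i$ depends on the prefix $X_{<i}$ even after conditioning on its parents. We detect this through collisions of prefixes. A pilot sample sorts the prefixes into two kinds. For a prefix made of frequent configurations, we can predict its weight under the null hypothesis within a factor of two. This controls the noise, and $\tilde O(\sqrt N/\eps^2)$ samples suffice for these prefixes. The remaining prefixes have total weight $\tilde O(D/m)$, so they are irrelevant once $m\gg D/\tau$. For smaller $m$ we test them too. If they carry the distance, they produce a signal of about $(m\tau)^4/(D^2N)$ against noise $\sqrt{\min(m,D)}$. This comparison gives the other two terms of $\Phi$.

For the lower bound we split the cube into about $D$ blocks, each of size $L\approx N/D$. A yes-instance is a Markov chain of order $O(\log n)$ inside each block. A no-instance is a random perturbation of the uniform distribution inside most blocks. We show that altering an $O(1/L)$ fraction of the blocks on each side makes the first three moments agree. By duality, this reduces to an inequality for cubic polynomials (Lemma~\ref{lem:cubic}). We then hide the higher moments under heavy blocks, which are also Markov chains.

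\smallskip\noindent\textbf{Preliminaries.}
We use $\dtv(P,Q)=\frac12\sum|P-Q|$, $d_H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ and $\dchi(P,Q)=\sum(P-Q)^2/Q$, with $0/0=0$. They satisfy $d_H^2\le\dtv\le\sqrt2\,d_H\le\dchi^{1/2}$. Put $a=1$ when testing in TV distance and $a=2$ when testing in Hellinger distance, so that $\tau=\eps^a$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\tilde O,\tilde\Theta$ hide polynomials in $n$. We count samples only and place no limit on running time.

For a nonnegative vector $p$ with total mass $|p|$, let $\Poi_p$ be the law of independent Poisson counts with means $p_x$. These are the counts of $\Poi(|p|)$ samples from $p/|p|$. A tester that draws a Poisson number of samples can be truncated at a constant multiple of the mean, with an arbitrarily small constant increase in error.

\section{Detecting and hiding dependence}

\subsection{Localizing the distance}

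In this subsection and the next two, fix a degree-$d$ DAG $G$, labelled in topological order, and an arbitrary distribution $P$. Let $Q(x)=\prod_iP(x_i\mid x_{\Pi_i})$, with undefined conditionals chosen arbitrarily. Then $Q$ is Markov with respect to $G$, and $P=Q$ if $P$ is.

At node $i$, a \emph{cell} is a value $c$ of $X_{<i}$, and a \emph{block} is a value $z$ of $X_{\Pi_i}$. Each cell lies in one block $z=z(c)$. There are at most $N$ cells and at most $D$ blocks. Write $\mu_c=P(X_i=1\mid c)$ and $\nu_z=Q(X_i=1\mid z)$, and define
\[
v_c=\mu_c(1-\nu_z)+\nu_z(1-\mu_c),\qquad \pi_c=P(c)v_c,\qquad \beta_c=\frac{\mu_c-\nu_z}{v_c}\in[-1,1],
\]
with $\beta_c=0$ if $\pi_c=0$. Note that $\nu_z(1-\nu_z)\le v_c\le1$. Let $\Delta_i=\sum_c\pi_c|\beta_c|^a$ and $\Delta=\max_i\Delta_i$.

\begin{lemma}\label{lem:local}
The distance between $P$ and $Q$, in the metric being tested, is at most $n\Delta^{1/a}$. In either case $d_H^2(P,Q)\le n^2\Delta$.
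\end{lemma}

\begin{proof}
Let $H_i$ draw the first $i$ bits from $P$ and the others from the conditionals of $Q$. Then $H_0=Q$, $H_n=P$, and
\[
\dtv(H_i,H_{i-1})=\sum_cP(c)|\mu_c-\nu_{z(c)}|=\sum_c\pi_c|\beta_c|.
\]
For Bernoulli laws with means $\mu,\nu$, put $b=\sqrt{\mu\nu}+\sqrt{(1-\mu)(1-\nu)}$. Their squared Hellinger distance is
\[
1-b\le1-b^2=\left(\sqrt{\mu(1-\nu)}-\sqrt{\nu(1-\mu)}\right)^2\le\frac{(\mu-\nu)^2}{\mu(1-\nu)+\nu(1-\mu)}.
\]
Hence $d_H^2(H_i,H_{i-1})\le\sum_c\pi_c\beta_c^2$. The triangle inequality gives the first claim. The second follows from it and $d_H^2\le\dtv$.
\end{proof}

\subsection{Learning the cell weights within a factor of two}

Given a sample size $m$, put $\ell_c=m\pi_c$ and $\Lambda_z=mP(z)$. If $P=Q$, then $\pi_c$ equals
\[
\pi_c^0=2Q(c)\,\nu_{z(c)}(1-\nu_{z(c)}).
\]
Draw a pilot batch of $\Poi(m)$ samples and let $t=C_1n^3$, where $C_1$ is a large constant. Call an event \emph{frequent} if it occurs at least $t$ times in this batch. A cell $c$ at node $i$ is \emph{regular} if the following events are all frequent:
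\[
\{X_j=c_j,\ X_{\Pi_j}=c_{\Pi_j}\}\ \text{ for }j<i,\qquad\{X_i=x,\ X_{\Pi_i}=z(c)\}\ \text{ for }x=0,1.
\]
For a regular cell, define $\hat\pi_c$ by replacing each conditional probability in $\pi_c^0$ with its empirical value. Let $\cC_*$ be the set of cells at node $i$ that are not regular.

\begin{lemma}\label{lem:pilot}
Fix a constant $\delta>0$. If $C_1$ is large enough, then with probability at least $1-\delta$ the following hold at every node.
\begin{enumerate}
\item[(i)] Every regular cell satisfies $\pi_c^0/2\le\hat\pi_c\le2\pi_c^0$ and $\Lambda_{z(c)}\ge1$.
\item[(ii)] $\sum_{c\in\cC_*}\ell_c\le4ntD$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $3nD$ events $F$ that fix either $X_{\Pi_j}$ or $(X_j,X_{\Pi_j})$ for some $j$. If $mP(F)\ge t/2$, we require the count of $F$ to be within a factor $e^{1/(10n)}$ of $mP(F)$. Otherwise we require the count to be less than $t$. By Poisson tail bounds, each requirement fails with probability at most $2e^{-\Omega(t/n^2)}$. So all of them hold with probability at least $1-\delta$.

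For a regular cell, $\hat\pi_c/2$ is a product of at most $n+1$ ratios of counts of frequent events. Its multiplicative error is at most $e^{(n+1)/(5n)}<2$. Also $\Lambda_{z(c)}\ge t/2$. This proves (i).

An event $F$ that is not frequent has $mP(F)\le2t$. Therefore the cells that fail the condition at some $j<i$ contribute at most $(n-1)\cdot2D\cdot2t$ to (ii). For each block $z$,
\[
\sum_{c:z(c)=z}\pi_c=2P(z)\nu_z(1-\nu_z)\le2\min_xP(X_i=x,z).
\]
So the cells that fail the condition at $i$ contribute at most $4tD$.
\end{proof}

\subsection{A statistic on paired samples}

Fix a node $i$ and a set $\cC$ of cells. Draw two further independent batches of $\Poi(m)$ samples. In each block, pair the samples of the two batches in order of arrival until one batch runs out. Assign a pair $(X,X')$ to the cell $X_{<i}$ and give it the sign $X_i-X_i'$. Discard pairs with sign zero. Let $k_c$ be the number of pairs left in cell $c$, and let $\sigma_c$ be the sum of their signs. Define
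\[
K=\#\{c\in\cC:k_c\ge2\},\qquad T=\sum_{c\in\cC:\,k_c\ge2}\frac{\sigma_c^2-k_c}{k_c-1}.
\]
Given $A\ge2$ and $U\ge1$, say that $\cC$ is \emph{flagged} if $K>A^2U$ or $T>A\sqrt U$. With $\psi(x)=\min(x,x^2)$, define the \emph{signal}
\[
s(\cC)=\sum_{c\in\cC}\min(1,\Lambda_{z(c)})^2\,\psi(\ell_c)\,\beta_c^2 .
\]

\begin{lemma}\label{lem:stat}
There are absolute constants $\gamma\in(0,1)$ and $C_2$ such that:
\begin{enumerate}
\item[(i)] If $\beta_c=0$ on $\cC$ and $\sum_{c\in\cC}\min(1,\ell_c^2)\le U$, then $\cC$ is flagged with probability at most $5/A^2$.
\item[(ii)] If $s(\cC)\ge C_2A\sqrt U$, then $\cC$ is flagged with probability at least $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Different blocks are independent. The number $M_z$ of pairs formed in block $z$ is the minimum of two independent $\Poi(\Lambda_z)$ variables. We may view these pairs as the first $M_z$ terms of an i.i.d.\ sequence independent of $M_z$. Each term is retained in cell $c$ with probability $\ell_c/\Lambda_z$, and then has mean sign $\beta_c$.

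Condition on all the $k_c$. The signs are independent. Writing those in cell $c$ as $\beta_c+W_j$, the contribution of this cell to $T$ is
\[
k_c\beta_c^2+2\beta_c\sum_jW_j+\frac1{k_c-1}\sum_{j\ne j'}W_jW_{j'} .
\]
The last two terms are centered and uncorrelated, and $\E W_j^2\le1$. Hence
\begin{equation}\label{eq:var}
\E[T\mid(k_c)]=S:=\sum_{c\in\cC}k_c\mathbf 1_{k_c\ge2}\,\beta_c^2,\qquad
\operatorname{Var}[T\mid(k_c)]\le4S+4K.
\end{equation}

For (i), $\E[k_c(k_c-1)]=\E[M_z(M_z-1)](\ell_c/\Lambda_z)^2\le\ell_c^2$. So $\E K\le U$ and $\E T^2\le4U$. Markov's inequality gives the claim.

For (ii), put $m_z=\max(2,\lceil\Lambda_z/2\rceil)$ and $I_z=\mathbf 1_{M_z\ge m_z}$. Then $\E I_z\gtrsim\min(1,\Lambda_z)^4$. Let $S_z$ be the contribution that block $z$ would make to $S$ if exactly the first $m_z$ terms of its sequence were used. It is independent of $I_z$, and $S\ge S':=\sum_zI_zS_z$.

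The counts $k_c'$ that define $S_z$ are multinomial, with means $x_c=m_z\ell_c/\Lambda_z$. Put $Y_c=k'_c\mathbf 1_{k'_c\ge2}$. Then
\[
\E Y_c=x_c\left(1-(1-x_c/m_z)^{m_z-1}\right)\ge x_c(1-e^{-x_c/2})\ge\psi(x_c)/3.
\]
We also have $Y_c\le\min\{k'_c,k'_c(k'_c-1)\}$ and $Y_c^2\le2k'_c(k'_c-1)$. The factorial moments of the multinomial therefore give $\E Y_cY_{c'}\le\psi(x_c)\psi(x_{c'})$ for $c\ne c'$, and $\E Y_c^2\le2x_c^2\le2\psi(x_c)+2\psi(x_c)^2$. With $g_z=\sum_{c\in\cC:z(c)=z}\psi(x_c)\beta_c^2$, we obtain
\[
\E S_z\ge g_z/3,\qquad\E S_z^2\le3g_z^2+2g_z.
\]
If $\Lambda_z\le1$, then $g_z\le2$ and $\psi(x_c)\ge\ell_c^2/\Lambda_z^2$. If $\Lambda_z>1$, then $\E I_z\gtrsim1$ and $\psi(x_c)\ge\psi(\ell_c)/4$. In both cases $\E[I_zS_z]$ is at least a constant times the contribution of block $z$ to $s(\cC)$, and $\E[(I_zS_z)^2]\lesssim\E[I_zS_z]+(\E[I_zS_z])^2$. Summing over blocks,
\[
\E S'\gtrsim s(\cC),\qquad\E[S'^2]\lesssim\E S'+(\E S')^2.
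\]
Choose $C_2$ so that $\E S'\ge40A\sqrt U$. By the Paley--Zygmund inequality, $S\ge20A\sqrt U$ with probability at least some absolute constant $2\gamma$. Fix counts with this property. If $K>A^2U$, then $\cC$ is flagged. Otherwise \eqref{eq:var} gives $\Pr[T\le S/2]\le16(S+K)/S^2<1/2$, so $\cC$ is flagged with conditional probability at least $1/2$.
\end{proof}

\subsection{Matching three moments with Markov chains}

We turn to the tools for the lower bound. Fix integers $r>k\ge1$ with $2^k\ge r^2$, and put $L=2^r$. In this subsection vectors are indexed by $\{0,1\}^r$, $u$ is the uniform distribution, and $\delta_y$ is the point mass at $y$. Let $u_\xi(y)=(1+\xi_y)/L$, where the $\xi_y$ are independent uniform signs.

Let $\cM$ be the set of Markov chains of order $k$, that is, distributions in which each bit depends on the earlier bits only through the preceding $k$. The transition rules may vary with the position. Define the compact sets
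\[
\cK_0=\{sq:0\le s\le1,\ q\in\cM\},\qquad\cK_1=\{p:0\le p\le q\text{ for some }q\in\cM\}\supseteq\cK_0 .
\]

Let $J(y,y')$ count the positions $i>k$ at which $y$ and $y'$ differ while agreeing at the preceding $k$ positions. Two positions can both be counted only if their windows $[i-k,i]$ are disjoint. For uniform $y'$, this gives $\E\binom Jj\le\binom rj2^{-(k+1)j}$. Hence, for every $y$ and every $x\ge1$,
\begin{equation}\label{eq:J}
\E_{y'}\,x^{J(y,y')}\le(1+x2^{-k-1})^r\le e^{x/(2r)}.
\end{equation}

\begin{lemma}\label{lem:cubic}
Let $f$ be a polynomial of degree at most three with $f\le1$ on $\cK_0$ and $f\ge-1$ on $\cK_1$. Then $|\partial_y^2f(u)|\lesssim1$ for every $y$.
\end{lemma}

\begin{proof}
For any string $v$, the univariate cubic $s\mapsto f(s\delta_v)$ is bounded by $1$ in absolute value on $[0,1]$. So $|\partial_v^2f(0)|\le C_0$ for an absolute constant $C_0$. It remains to control third derivatives, which are constants.

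Fix $y,y'$. Split the positions at which they differ into clusters, cutting wherever two consecutive such positions are more than $k$ apart. The number $g$ of clusters is at most $J(y,y')+1$. Let $\mathcal S$ consist of the $2^g$ strings obtained from $y$ by flipping some of the clusters. Flipping the clusters independently, with any probabilities, gives a member of $\cM$. Indeed, each bit is then fixed, or a fresh coin, or determined by one of the preceding $k$ bits.

Let $F=\max_{v,w\in\mathcal S}|\partial_v^2\partial_wf|$. Second derivatives of $f$ are affine. Thus $|\partial_w^2f(p)|\le C_0+F$ whenever $w\in\mathcal S$ and $p\ge0$ is supported on $\mathcal S$ with $|p|\le1$.

Take $v,w\in\mathcal S$ attaining $F$. Let $q_x\in\cM$ flip each cluster of $v$ independently with probability $x$. Put $\eta=16^{-g-2}$. For $s\in[1/4,1/2]$ and $x\in[1/4,3/4]$, the vector $p=sq_x$ lies in $\cK_0$ and has $p_w\ge4^{-g-1}\ge\eta$. Therefore $0\le p\pm\eta\delta_w\le q_x$, and both of these vectors lie in $\cK_1$. By Taylor's theorem,
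\[
-1\le f(p\pm\eta\delta_w)\le1\pm\eta\,\partial_wf(p)+\eta^2(C_0+F)/2 .
\]
So on this rectangle the polynomial $\omega(s,x)=\partial_wf(sq_x)$ satisfies
\[
|\omega(s,x)|\le b:=2/\eta+\eta(C_0+F)/2 .
\]

The degree of $\omega$ in $x$ is at most $2g$. The affine map from $[1/4,3/4]$ to $[-1,1]$ sends $0$ to $-2$, where the Chebyshev polynomial of degree $2g$ is at most $16^g$. By the extremal property of Chebyshev polynomials, $|\omega(s,0)|\le16^gb$ for $s\in[1/4,1/2]$. Now $\omega(s,0)=\partial_wf(s\delta_v)$ is a quadratic in $s$ with second derivative $\partial_v^2\partial_wf$. Hence
\[
F=64\left|\omega(\tfrac14,0)-2\omega(\tfrac38,0)+\omega(\tfrac12,0)\right|\le16^{g+2}b=\frac2{\eta^2}+\frac{C_0+F}2 .
\]
It follows that $F\le4\cdot256^{g+2}+C_0$. In particular $|\partial_y^2\partial_{y'}f|\lesssim256^{J(y,y')}$. Finally,
$\partial_y^2f(u)=\partial_y^2f(0)+\E_{y'}\,\partial_y^2\partial_{y'}f$, and \eqref{eq:J} completes the proof.
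\end{proof}

\begin{proposition}\label{prop:match}
There are an absolute constant $C_3\ge1$ and finitely supported probability measures $\theta_0$ on $\cK_0$ and $\theta_1$ on $\cK_1$ such that, with $\kappa=C_3/L$, every polynomial $f$ of degree at most three satisfies
\[
f(u)+\kappa\,\E_{\theta_0}f=\E f(u_\xi)+\kappa\,\E_{\theta_1}f .
\]
\end{proposition}

\begin{proof}
Let $\phi(p)$ list all monomials in $p$ of degrees one, two and three. Let $\mathcal H$ be the convex hull of $\phi(\cK_0)\cup-\phi(\cK_1)$. It is compact and contains $\phi(0)=0$. A linear functional that is at most $1$ on $\mathcal H$ defines a polynomial $f$ as in Lemma~\ref{lem:cubic}. For such $f$ and a suitable $C_3$,
\[
\E f(u_\xi)-f(u)=\frac1{2L^2}\sum_y\partial_y^2f(u)\le\kappa .
\]
By the separating hyperplane theorem, $\E\phi(u_\xi)-\phi(u)\in\kappa\mathcal H$. Write this vector as $\kappa$ times a finite convex combination of points of $\phi(\cK_0)$ and $-\phi(\cK_1)$. The two sets of weights become probability measures $\theta_0,\theta_1$ when we put their missing mass on the zero vector. Then $\E\phi(u_\xi)-\phi(u)=\kappa(\E_{\theta_0}\phi-\E_{\theta_1}\phi)$, as required.
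\end{proof}

The next lemma provides the heavy blocks that hide the higher moments.

\begin{lemma}\label{lem:dom}
If $p\in\cK_1$, or if $p=2u+\delta_y$ for some $y$, then there is $q^{(p)}\in\cM$ with $\sum_vp_v^2/q^{(p)}_v\lesssim1$.
\end{lemma}

\begin{proof}
For $p\in\cK_1$, take any $q\in\cM$ with $q\ge p$. For $p=2u+\delta_y$, define $q$ as follows. With probability $1/2$ the first $k$ bits are copied from $y$, and otherwise they are drawn uniformly. A later bit $i$ equals $y_i$ with probability $1-1/r$ if the preceding $k$ bits agree with $y$, and is uniform if they do not. Then $q\in\cM$ and $q_y\ge1/(2e)$. Moreover $q_v\ge r^{-J(y,v)}/(2L)$ for every $v$, since only the positions counted by $J(y,v)$ can contribute a factor smaller than $1/2$. By \eqref{eq:J},
\[
\sum_v\frac{p_v^2}{q_v}\le\frac2{q_y}+\frac8{L^2}\sum_v\frac1{q_v}\le4e+16\,\E_vr^{J(y,v)}\le4e+16\sqrt e.\qedhere
\]
\end{proof}

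\subsection{A lower bound for degree testing}

Let $\theta$ be the equal mixture of $\theta_0$, $\theta_1$ and the law of $2u+\delta_y$ for uniform $y$.

\begin{definition}\label{def:block}
Given $\lambda,h\in(0,1]$, a \emph{random block of type $j\in\{0,1\}$} is the following nonnegative vector.
\begin{enumerate}
\item With probability $h$ it is \emph{heavy}, and equals $q^{(p)}$ with $p\sim\theta$.
\item With probability $(1-h)/(1+\kappa)$ it is \emph{ordinary}, and equals $\lambda u$ if $j=0$ and $\lambda u_\xi$ if $j=1$.
\item With the remaining probability it equals $\lambda p$ with $p\sim\theta_j$.
\end{enumerate}
Let $\cL_j$ be the law of Poisson counts whose mean vector is a random block of type $j$.
\end{definition}

\begin{lemma}\label{lem:block}
$\dchi(\cL_1,\cL_0)\lesssim\lambda^8/(hL^2)$.
\end{lemma}

\begin{proof}
For a count vector $\mathbf b$, let $G_{\mathbf b}(p)=\prod_ye^{p_y}p_y^{b_y}/b_y!$. Expand $\Poi_{\lambda p}(\mathbf b)$ as a power series in $p$, and let $R_{\mathbf b}(p)$ be the sum of its terms of degree at least four. Each coefficient of $R_{\mathbf b}$ is at most $\lambda^4$ times the corresponding coefficient of $G_{\mathbf b}$ in absolute value, and the latter coefficients are nonnegative. Thus $|R_{\mathbf b}(p)|\le\lambda^4G_{\mathbf b}(p)$ for $p\ge0$. Likewise, for $0\le p\le2u$,
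\[
|\partial_y^2R_{\mathbf b}(p)|\le\lambda^4\partial_y^2G_{\mathbf b}(2u)\le2\lambda^4G_{\mathbf b}(2u+\delta_y).
\]
Replace the coordinates of $u$ by those of $u_\xi$ one at a time. The first-order terms have mean zero, so
\[
|\E R_{\mathbf b}(u_\xi)-R_{\mathbf b}(u)|\le\frac{\lambda^4}{L^2}\sum_yG_{\mathbf b}(2u+\delta_y)\le\kappa\lambda^4\,\E_yG_{\mathbf b}(2u+\delta_y).
\]
By Proposition~\ref{prop:match}, the terms of degree at most three cancel in $\cL_1(\mathbf b)-\cL_0(\mathbf b)$. The heavy blocks cancel too. Consequently
\[
|\cL_1(\mathbf b)-\cL_0(\mathbf b)|\le3\kappa\lambda^4\,\E_{p\sim\theta}G_{\mathbf b}(p),
\qquad\text{while}\qquad
\cL_0(\mathbf b)\ge h\,\E_{p\sim\theta}\Poi_{q^{(p)}}(\mathbf b).
\]
The Cauchy--Schwarz inequality now gives
\[
\dchi(\cL_1,\cL_0)\le\frac{9\kappa^2\lambda^8}h\,\E_{\theta}\sum_{\mathbf b}\frac{G_{\mathbf b}(p)^2}{\Poi_{q^{(p)}}(\mathbf b)}
=\frac{9\kappa^2\lambda^8}h\,\E_\theta\exp\Big(2|p|+1+\sum_y\frac{p_y^2}{q^{(p)}_y}\Big).
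\]
The exponent is bounded, by Lemma~\ref{lem:dom} and $|p|\le3$.
\end{proof}

We also need the no-instances to be far from Bayes nets on every graph. For $i\ne j$, partition $\{0,1\}^n$ into $N/4$ \emph{$(i,j)$-squares} by fixing the other coordinates. Let $\cI$ be the set of distributions $Q$ in which some two bits $i,j$ are independent given all the others. Equivalently, $Q_{00}Q_{11}=Q_{01}Q_{10}$ on every $(i,j)$-square. If $d\le n-2$, every degree-$d$ Bayes net lies in $\cI$: take $i$ last in a topological order, and take $j\ne i$ outside $\Pi_i$.

Given signs $(\xi_x)_{x\in\{0,1\}^n}$, call a square \emph{checkered} if $\xi_{00}=\xi_{11}\ne\xi_{01}=\xi_{10}$ on it. Call $\xi$ \emph{generic} if every pair $i\ne j$ has at least $N/64$ checkered squares. For uniform signs, each square is checkered with probability $1/8$. By a Chernoff bound, $\xi$ is generic with probability at least $1-n^2e^{-N/256}$.

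\begin{lemma}\label{lem:far}
Let $\xi$ be generic, $\rho>0$ and $0<\alpha\le1$. Suppose that $P(x)=\rho(1+\alpha\xi_x)$ at all but at most $N/128$ points. Then every $Q\in\cI$ has $\dtv(P,Q)\ge\alpha\rho N/256$ and $d_H^2(P,Q)\ge\alpha^2\rho N/1536$.
\end{lemma}

\begin{proof}
Let $i,j$ witness $Q\in\cI$. At least $N/128$ checkered $(i,j)$-squares contain no exceptional point. On each of them, either $Q\le\rho$ at a point with sign $+1$, or $Q\ge\rho$ at a point with sign $-1$. Otherwise the two diagonal products of $Q$ would lie on opposite sides of $\rho^2$. At that point $|P-Q|\ge\alpha\rho$ and $(\sqrt P-\sqrt Q)^2\ge\rho(\sqrt{1+\alpha}-1)^2\ge\alpha^2\rho/6$. Sum over the squares.
\end{proof}

\begin{theorem}\label{thm:lower}
For $0\le d\le n-2$ and $0<\eps\le\eps_0=10^{-6}$, degree testing in TV or Hellinger distance requires
$\Omega\big(\sqrt N/\eps^2+\Phi(\tau)/n^2\big)$ samples. This holds even if the tester need only reject distributions that are $\eps$-far from $\cI$.
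\end{theorem}

\begin{proof}
We use the usual reduction. Suppose we have two random nonnegative vectors, each of mass at least $m/2$, with $m$ large. Suppose that the first always normalizes to a yes-instance, and the second normalizes to a no-instance with probability at least $0.97$. A tester using $m/4$ samples then distinguishes the two laws of Poisson counts with advantage at least $1/4$. This is impossible if their $\chi^2$ divergence is at most $0.01$. Let $n_0$ be a sufficiently large absolute constant, chosen last.

\emph{The first term.} This is Paninski's construction. Put $\alpha=1000\eps$. For $n\ge n_0$, compare the vectors with entries $m/N$ and $(m/N)(1+\alpha\xi_x)$, for uniform signs $\xi$. For generic $\xi$, Lemma~\ref{lem:far} applies with $\rho\ge1/(2N)$. The distance to $\cI$ is then at least $\sqrt2\,\eps$ in TV, and hence at least $\eps$ in both metrics. The $\chi^2$ divergence between the counts is
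\[
\cosh(m\alpha^2/N)^N-1\le e^{m^2\alpha^4/(2N)}-1,
\]
which is below $0.01$ for $m=\sqrt N/(10\alpha^2)$. For $n<n_0$, take $\xi$ to be the parity function, which is generic. The distribution $(1+\alpha\xi)/N$ is within squared Hellinger distance $\alpha^2$ of uniform, so $\Omega(1/\eps^2)$ samples are needed.

\emph{The second term.} If $n<n_0$ or $d<n/2$, then $\Phi(\tau)\le D/\tau\lesssim\sqrt N/\eps^2$, and we are done. Otherwise put
\[
k=\lceil2\log_2n\rceil,\qquad r=n-d+k,\qquad B=2^{d-k}\ge D/(2n^2).
\]
For large $n_0$ we have $k<r\le n$, $2^k\ge r^2$, $BL=N$, $\kappa\le10^{-5}$ and $B\ge10^5$. For a small absolute constant $c_0$, set
\[
m=c_0\Phi(\tau)/n^2,\qquad\lambda=10^6m\tau/B,\qquad h=\min(10^{-5},m/B).
\]
The number $m$ is large, because $\Phi(\tau)\ge\sqrt N$. Also
\begin{equation}\label{eq:m}
m\le2c_0\min\left\{\frac B\tau,\ \frac{N^{1/4}B^{5/8}}\tau,\ \frac{N^{2/7}B^{4/7}}{\tau^{8/7}}\right\}.
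\end{equation}
In particular $\lambda\le1$. Since $\tau\le10^{-6}$, we have $\lambda B\le m$.

Split the cube into $B$ blocks according to the first $d-k$ bits. Give one block the vector $mu$. Fill the others with independent random blocks, all of type $0$ or all of type $1$.

With type $0$, every block is a multiple of a member of $\cM$. After normalization this is a degree-$d$ Bayes net. Indeed, use a complete DAG on the first $d-k$ bits, and let each later bit have as parents those $d-k$ bits and at most $k$ preceding bits of the chain.

With type $1$, the expected number of heavy blocks is at most $m$. The expected fraction of blocks that are not ordinary is at most $3\cdot10^{-5}$. We may draw signs for all $N$ points in advance. Then, with probability at least $0.97$, the signs are generic, at most $B/128$ blocks are not ordinary, and the total mass $W$ is at most $m+2\lambda B+100m\le103m$. Apply Lemma~\ref{lem:far} with $\alpha=1$ and $\rho=\lambda/(LW)$. For every $Q\in\cI$,
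\[
\dtv(P,Q)\ge d_H^2(P,Q)\ge\frac{\lambda B}{1536\cdot103m}\ge\tau.
\]
So $P$ is $\eps$-far from $\cI$ in the metric being tested.

Finally, by Lemma~\ref{lem:block} and \eqref{eq:m},
\[
B\,\dchi(\cL_1,\cL_0)\lesssim\frac{(m\tau)^8}{hB^5N^2}\lesssim\frac{(m\tau)^8}{B^5N^2}+\frac{m^7\tau^8}{B^4N^2}\lesssim c_0^7 .
\]
The blocks are independent, so the total divergence is at most $e^{O(c_0^7)}-1\le0.01$.
\end{proof}

\begin{corollary}\label{cor:ci}
Let $L_1,L_2\ge2$ and $D\ge(L_1L_2)^2$ be powers of two, and let $\tau\le\eps_0^2$. Consider testing $X\perp Y\mid Z$ on $[L_1]\times[L_2]\times[D]$, with separation $\tau$ in TV distance, squared Hellinger distance or conditional mutual information. The number of samples required is
\[
\Omega\!\left(\frac1{\log^2D}\min\left\{\frac{D^{7/8}(L_1L_2)^{1/4}}\tau,\ \frac{D^{6/7}(L_1L_2)^{2/7}}{\tau^{8/7}}\right\}\right).
\]
\end{corollary}

\begin{proof}
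Use the instances above with $N=DL_1L_2$. The chain has $\log_2L_1+k+\log_2L_2$ bits. Let $X$ and $Y$ be its first and last parts, and let $Z$ consist of its middle $k$ bits and the $d-k$ block bits. Every yes-instance satisfies $X\perp Y\mid Z$, as does the uniform distribution used when $n<n_0$. Every distribution with this property lies in $\cI$, so the no-instances are far from it. Conditional mutual information is at least the squared Hellinger distance to the property. The assumption on $D$ makes the first term of $\Phi$ at least the second, so $\Phi(\tau)$ equals the displayed minimum.
\end{proof}

The minimum in Corollary~\ref{cor:ci} is the first term of the upper bound in~\cite[Theorem 1.3]{CDKS18}. It also appears in~\cite[Result 2]{SST25}.

\section{Testing the maximum in-degree}

Let $A=C_1n$, $\Gamma=C_4n^8$ and $m=\Gamma\big(\sqrt N/\eps^2+\Phi(\tau)\big)$. We first take $C_1$ large in terms of $\gamma$, and then take $C_4$ large. Constants hidden by $\lesssim$ and $\gtrsim$ in the proof below do not depend on $C_4$.

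\begin{algorithm}[One round of testing against a DAG $G$]\label{alg}\leavevmode
\begin{enumerate}
\item Draw a pilot batch. At each node, find $\cC_*$ and compute $\hat\pi_c$ for the regular cells.
\item At each node, divide the regular cells into classes $\cC_0,\dots,\cC_n$. Put $c$ in $\cC_j$ for the least $j\in\{0,\dots,n-1\}$ with $m\hat\pi_c>2^{-j}$, and in $\cC_n$ if there is no such $j$.
\item Draw two more batches. For each node and class, compute $K$ and $T$. Use the threshold parameter $U_*=\min(m,4ntD)$ for $\cC_*$, and $U_j=1+16\cdot4^{-j}N$ for $\cC_j$.
\item Reject if some class is flagged. Otherwise accept.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $0\le d\le n-2$ and $0<\eps\le1$, degree testing in TV or Hellinger distance can be done with
$O\big(n^{10}(\sqrt N/\eps^2+\Phi(\tau))\big)$ samples.
\end{theorem}

\begin{proof}
We analyze one round for a fixed $G$. Apply Lemma~\ref{lem:pilot} with $\delta=\gamma/10$, and condition on a pilot batch satisfying its conclusions.

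\emph{Completeness.} If $P=Q$, then $\beta_c=0$ and $\pi_c=\pi_c^0$ for every cell. We check that $\sum_c\min(1,\ell_c^2)\le U$ in each class. For $\cC_*$ this follows from Lemma~\ref{lem:pilot}(ii) and $\sum_c\ell_c\le m$. For $\cC_0$ there are at most $N$ terms. For $\cC_j$ with $j\ge1$ we have $\ell_c\le2m\hat\pi_c\le4\cdot2^{-j}$. By Lemma~\ref{lem:stat}(i), and including failure of the pilot, the round rejects with probability at most $\gamma/10+5n(n+2)/A^2\le\gamma/5$.

\emph{Soundness.} Suppose that $P$ is $\eps$-far from $Q$. By Lemma~\ref{lem:local}, $\Delta\ge(\eps/n)^a$. Work at a node $i$ with $\Delta_i=\Delta$. For the analysis we set aside two kinds of cells.

The first kind has $P(c)<Q(c)/(32n^2)$. For these cells $(\sqrt{Q(c)}-\sqrt{P(c)})^2\ge Q(c)/4$. Their total $Q$-mass is thus at most $8d_H^2(P,Q)\le8n^2\Delta$, and their total $P$-mass is at most $\Delta/4$. The second kind lies in a block with $P(z)<\Delta/(4D)$. These cells also have total $P$-mass at most $\Delta/4$.

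Each cell contributes at most $P(c)$ to $\Delta_i$, and there are $n+2$ classes. So in some class the remaining cells form a set $\cC'$ with
\begin{equation}\label{eq:E}
\sum_{c\in\cC'}\ell_c|\beta_c|^a\ge E:=\frac{m\Delta}{2(n+2)}\gtrsim\frac{m\tau}{n^{a+1}} .
\end{equation}
The signal of this class is at least $s(\cC')$. We show that $s(\cC')\ge C_2A\sqrt U$.

\smallskip
\emph{Case 1: $\cC'\subseteq\cC_*$.} Lemma~\ref{lem:pilot}(ii) gives $E\le4ntD$, and hence $m\tau\lesssim n^7D$. Since $m\ge\Gamma\Phi(\tau)$, the minimum defining $\Phi$ is not attained by $D/\tau$. If it is attained by the second term, then $(m\tau)^4/(D^2N)\ge\Gamma^4\sqrt D$. If it is attained by the third, then $(m\tau)^4/(D^2N)\ge\Gamma^{7/2}\sqrt m$. In either event,
\begin{equation}\label{eq:snr}
\frac{(m\tau)^4}{D^2N}\ge\Gamma^{7/2}\sqrt{\min(m,D)}\gtrsim\frac{\Gamma^{7/2}}{n^2}\sqrt{U_*}.
\end{equation}
Every block meeting $\cC'$ has $\Lambda_z\ge E/D$, so $\min(1,\Lambda_z)\ge E/(4ntD)$. Using $|\beta_c|^a\le|\beta_c|$ and Cauchy--Schwarz,
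\[
E^2\le\sum_{\cC'}\psi(\ell_c)\beta_c^2\cdot\sum_{\cC'}\max(1,\ell_c)\le5ntN\sum_{\cC'}\psi(\ell_c)\beta_c^2 .
\]
Combining these bounds with \eqref{eq:E} and \eqref{eq:snr},
\[
s(\cC')\ge\frac{E^4}{80(nt)^3D^2N}\gtrsim\frac{(m\tau)^4}{n^{24}D^2N}\gtrsim\frac{\Gamma^{7/2}}{n^{26}}\sqrt{U_*}=C_4^{7/2}n^2\sqrt{U_*}.
\]

\emph{Case 2: $\cC'\subseteq\cC_j$.} Here all $\Lambda_{z(c)}\ge1$. Let $E'=\sum_{\cC'}\ell_c\beta_c^2$. If $a=2$, then $E'\ge E$. If $a=1$, then $E'\ge E^2/m$ by Cauchy--Schwarz. In both cases
\[
E'\gtrsim m\eps^2/n^4\ge\Gamma\sqrt N/n^4 .
\]
The cells with $\ell_c<E'/(2N)$ contribute at most half of $E'$. Therefore
\[
s(\cC')\ge\frac{E'}2\min\left(1,\frac{E'}{2N}\right)\gtrsim\frac\Gamma{n^4}.
\]
If $j<n$, every $c\in\cC'$ also satisfies
\[
\ell_c\ge\frac{mQ(c)\nu_{z(c)}(1-\nu_{z(c)})}{32n^2}\ge\frac{m\hat\pi_c}{128n^2}>\frac{2^{-j}}{128n^2},
\]
which gives $s(\cC')\gtrsim2^{-j}E'/n^2\gtrsim\Gamma2^{-j}\sqrt N/n^6$. If $j=n$, then $U_j\le5$. So for every $j$ we have $s(\cC')\gtrsim\Gamma n^{-6}\sqrt{U_j}=C_4n^2\sqrt{U_j}$.

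\smallskip
For large $C_4$, Lemma~\ref{lem:stat}(ii) applies in both cases. Including failure of the pilot, the round rejects with probability at least $0.9\gamma$.

\emph{All graphs.} Run $O(n^2)$ independent rounds, using the same samples for every degree-$d$ DAG. Accept if, for some DAG, less than a $\gamma/2$ fraction of the rounds reject. By a Chernoff bound, the error for each DAG in either of the two situations above is at most $2^{-n^2}/10$. There are at most $2^{n^2}$ DAGs, so a union bound finishes the proof.
\end{proof}

\subsection{Removing the polynomial factors for small degree}

For small $d$ we can select one Bayes net first and then test only once. The selection is accurate in Hellinger distance, whereas the final test needs accuracy in $\chi^2$. We pass from one to the other by noting that the log-likelihood ratio of two degree-$d$ nets is a low-degree polynomial, whatever their graphs. To bound it on most of the domain, we adapt the leave-one-out argument for leverage scores from~\cite{CLMMPS15}. We use two known results.

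\begin{fact}[Hellinger selection~\cite{Bir06}]\label{fact:select}
Given a list of $R$ distributions, one of which is within squared Hellinger distance $w$ of $P$, one can use $O(\log(2R)/w)$ samples to select, with probability $0.99$, a member within squared Hellinger distance $O(w)$ of $P$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{DKW18}}]\label{fact:dkw}
There is an absolute constant $c_1>0$ such that, for a known $Q$ on a domain of size $R$, $O(\sqrt R/\eps^2)$ samples distinguish $\dchi(P,Q)\le c_1\eps^2$ from $d_H(P,Q)\ge\eps/2$ with probability $0.99$.
\end{fact}

\begin{theorem}\label{thm:exact}
Let $V=\sum_{j\le d+1}\binom nj$. Degree testing in TV or Hellinger distance can be done with $O\big((\sqrt N+n^2DV)/\eps^2\big)$ samples. In particular, for $d\le n/12$ and $\eps\le\eps_0$, the sample complexity is $\Theta(2^{n/2}/\eps^2)$.
\end{theorem}

\begin{proof}
It suffices to treat Hellinger distance. Put $M=\lceil20000V/\eps^2\rceil$ and $w=c_2/M$, for a small constant $c_2$. The tester has three steps.

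\emph{Step 1: selecting a net.} For every degree-$d$ DAG, fit each conditional with the add-one estimator on $m_0$ samples. A Bernoulli add-one estimate from $j$ samples has expected $\chi^2$ error, and hence expected KL error, at most $1/(j+1)$. If $j$ counts a parent configuration of probability $p$, then $\E[1/(j+1)]\le1/(m_0p)$. Both statements follow from $\E[1/(1+\mathrm{Bin}(b,p))]\le1/((b+1)p)$. By the chain rule, the fit on a correct DAG has expected KL error at most $nD/m_0$. Apply Markov's inequality and Fact~\ref{fact:select}. With $O((nD+n^2)/w)$ samples in total, we obtain a strictly positive degree-$d$ net $Q$. If $P$ is a degree-$d$ net, then $d_H^2(P,Q)\le w$ with probability at least $0.98$.

\emph{Step 2: restricting the domain.} Let $\mathcal F$ be the $V$-dimensional space of polynomials of degree at most $d+1$ on $\{0,1\}^n$. Generate independent points $x^1,\dots,x^M$ from $Q$, and put
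\[
S=\Big\{x:\ f(x)^2\le\sum_{j\le M}f(x^j)^2\text{ for all }f\in\mathcal F\Big\}.
\]
To bound $Q(S^c)$, consider one more point $x^{M+1}\sim Q$. The vectors $(f(x^j))_{j\le M+1}$ form a subspace whose orthogonal projection has trace at most $V$. If $x^{M+1}\notin S$, the last diagonal entry of this projection exceeds $1/2$. By exchangeability, $\E\,Q(S^c)\le2V/(M+1)$. So $Q(S^c)\le\eps^2/100$ with probability at least $0.99$, and we assume this below.

\emph{Step 3: testing.} Use $O(1/\eps^2)$ samples to distinguish $P(S^c)\le\eps^2/10$ from $P(S^c)\ge\eps^2/2$ with probability $0.99$, and reject in the second case. Next, keep each sample lying in $S$ with probability $1/2$, and replace all other samples by a new symbol $\bot$. Let $P',Q'$ be the images of $P,Q$ under this operation. Run the test of Fact~\ref{fact:dkw} on $P'$ and $Q'$.

\emph{Completeness.} The acceptance probability is continuous in $P$, and strictly positive nets are dense among degree-$d$ nets. We may therefore assume that $P>0$. Then $f=\ln(P/Q)$ lies in $\mathcal F$, and
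\[
\E_Q\min(f^2,1)\lesssim\E_Q(e^{f/2}-1)^2=2d_H^2(P,Q)\le2w.
\]
For small $c_2$, Markov's inequality gives $\sum_{j\le M}\min(f(x^j)^2,1)<1$ with probability at least $0.99$. In that event $\sum_{j\le M}f(x^j)^2<1$, so $P\le eQ$ on $S$. Since $Q'(\bot)\ge1/2$, we have $P'\le eQ'$ everywhere. Hence
\[
\dchi(P',Q')\le2(1+\sqrt e)^2d_H^2(P',Q')\le2(1+\sqrt e)^2w\le c_1\eps^2 .
\]
Also $P(S^c)\le2Q(S^c)+4w\le\eps^2/10$. Both checks pass.

\emph{Soundness.} Here $d_H^2(P,Q)\ge\eps^2$. If $P(S^c)\ge\eps^2/2$, the first check rejects. Otherwise $S^c$ contributes at most $(P(S^c)+Q(S^c))/2\le\eps^2/2$ to $d_H^2(P,Q)$. Then $d_H^2(P',Q')\ge\eps^2/4$, and the second check rejects.

In both cases the failure probabilities sum to less than $1/3$. Finally, let $d\le n/12$, and let $h_2$ be the binary entropy function. Then $DV\le(n+1)2^{(1/12+h_2(1/12))n}$, and $1/12+h_2(1/12)<0.498$. So $n^2DV\lesssim\sqrt N$. Theorem~\ref{thm:lower} gives the matching lower bound.
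\end{proof}

\section{Conclusion and future directions}

The sample complexity of degree testing is given by \eqref{eq:main} for every nontrivial degree, in both TV and Hellinger distance, up to factors polynomial in $n$. For $d\le n/12$ it is determined up to constants.

We leave two questions open. The first is to find the exact polynomial factors, and in particular to decide whether $O(2^{n/2}/\eps^2)$ samples suffice for all $d\le n/2-\Omega(\log n)$. The second, posed in~\cite{ABCY23}, is to determine the complexity when $P$ is promised to be a Bayes net of some larger degree.

\end{document}
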